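# Sharp Guarantees for Robust Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust influence maximization, each edge probability is known only to lie in an interval, and $k$ seeds must compete with the optimal seed set for every choice of probabilities. Chen, Lin, Tan, Zhao and Zhou proved that their algorithm LUGreedy has robust ratio at least $(1-1/\mathrm e)\alpha$, where the gap ratio $\alpha$ is computed from the output. We strengthen this bound to $(1-1/\mathrm e)\max\{\beta,1/\Phi\}$. The computable quantity $\beta$ is always at least $\alpha$, and on $n$ nodes it can be $n/2$ times larger. The quantity $\Phi$ depends only on $k$ and on a Fisher–Rao width $z$ of the intervals, with
$$\Phi=1+O\Big(z\sqrt{\ln(2+\min\{k,1/z\})}+z^2\Big).$$
We show that this order is optimal for every $k$ and $z$. It follows that, on $m$ edges and for fixed $\epsilon$, taking $O(\lceil (m/k)\log(m/\gamma)\rceil)$ samples per edge gives robust ratio $(1-1/\mathrm e)(1-\epsilon)$ with confidence $1-\gamma$. The previous general bound was $O((mn/k)^2\log(m/\gamma))$. The new bound is optimal up to a constant factor, even among adaptive sampling methods.

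## 1 Introduction

Influence maximization, formulated by Kempe, Kleinberg and Tardos [2], asks for $k$ seeds that start the largest expected cascade in a network. The edge probabilities that drive the cascade are estimated from data, so in applications one has a confidence interval for each of them.

Chen et al. [1] proposed *Robust Influence Maximization* (RIM) for this setting. The input is the product $\Theta$ of the intervals. The quality of a seed set $S$ is its *robust ratio* $g(\Theta,S)$, the smallest fraction of the optimal spread that it achieves over $\Theta$. Their main theorem [1, Theorem 2] states that LUGreedy achieves $(1-1/\mathrm e)\alpha(\Theta)$. Here $\alpha(\Theta)$ is the spread of the output at the lower endpoints divided by the greedy spread at the upper endpoints.

This guarantee has two limitations. First, $\alpha$ lets a competing seed set benefit from high probabilities on edges that would help the chosen seeds equally. It can therefore be $2/n$ when the true robust ratio is $1$. Second, it does not say in advance how much uncertainty is tolerable. The estimates used for that purpose in [1] lose $mn\delta/k$ for intervals of length $\delta$, or a factor $(1+\lambda)^n$ for intervals of relative length $\lambda$.

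We address both limitations in Section 3. We define a ratio $\beta\ge\alpha$ that gives the competitor no credit for spreading onward from nodes that the chosen seeds already reach. We also prove a bound that depends on neither the solution nor the graph structure, and we construct matching instances for all budgets and widths. For a fixed small loss, this bound permits intervals of length $\Theta(k/m)$ in place of $\Theta(k/(mn))$. If the intervals are bounded away from $0$ and $1$, it permits length $\Theta(\sqrt{k/m})$.

Section 4 applies the second bound to sampling. For fixed $\epsilon$, the following numbers of samples per edge give robust ratio $(1-1/\mathrm e)(1-\epsilon)$ with confidence $1-\gamma$.

| Result | Assumption | Samples per edge |
|---|---|---|
| [1, Theorem 6(1)] | none | $O(m^2n^2k^{-2}\log(m/\gamma))$ |
| [1, Theorem 6(2)] | all probabilities are at least a known $p'>0$ | $O((n^2/p')\log(m/\gamma))$ |
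| Theorem 6 below | none | $O(\lceil (m/k)\log(m/\gamma)\rceil)$ |

Our contributions are thus (a) a stronger solution-dependent bound for RIM, (b) a solution-independent bound of optimal order, and (c) matching upper and lower bounds on the number of edge samples needed for a fixed robust ratio. The longer proofs are in the appendix.

### 1.1 Additional Related Work

He and Kempe [3] proved that the best robust ratio is NP-hard to approximate within $n^{1-\epsilon}$. Building on Krause et al. [4], they gave a bicriteria algorithm with $O(k\log|\Sigma|)$ seeds for an explicit list $\Sigma$ of scenarios. For intervals, this list can have $2^m$ members. Kalimeris et al. [5] study uncertainty described by a low-dimensional hyperparameter. Lowalekar et al. [6] give a constraint generation heuristic for minimax regret.

For linear problems with interval data, the worst case for a solution puts its own coefficients at their unfavorable endpoints and all others at their favorable ones [7]. Chen et al. use heuristics of this kind to bound the robust ratio from above. Our ratio $\beta$ applies the idea within each live-edge graph to obtain a lower bound.

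Wang and Chen [8] bound the change in the spread of a fixed set by a weighted $\ell_1$ distance, with a coefficient that can be as large as $n$. We bound the relative change in the optimum. Sadeh et al. [9] bound the number of simulations needed to find good seeds for the true probabilities. That task does not require a guarantee over a whole confidence region, so our sampling lower bound does not apply to it.

Our proof of the solution-independent bound borrows several tools. Reverse searches were brought to influence maximization by Borgs et al. [10]. Auxiliary random seeds are the *ghost field* of percolation theory [11], and Zhang [12] uses cost-weighted random seeds to stop reverse searches and save running time. Bounding sensitivity by the information that an exploration reveals appears in Newman [13], O'Donnell and Servedio [14], Dewan and Muirhead [15], and Hutchcroft [16]. Our estimate (11) adapts that method to directed graphs with unequal probabilities. The main new step is the weighted estimate (12), which uses the optimality of the seed set to obtain the sharp rate for narrow intervals.

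## 2 Model and Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges, and let $1\le k\le n$. Given $\theta=(p_e)_{e\in E}$, the *live-edge graph* $L$ contains each edge $e$ independently with probability $p_e$. Let $R_L(S)$ be the set of nodes reachable from $S$ in $L$, including $S$. In the independent cascade model, the spread and its optimum are
$$\sigma_\theta(S)=\mathbb E|R_L(S)|,\qquad \mathrm{OPT}_\theta=\max_{|S|=k}\sigma_\theta(S).$$
The spread is monotone and submodular in $S$, and nondecreasing in $\theta$.

If $|U|\ge k$ and $T$ is a uniformly random $k$-subset of $U$, then for every $A\subseteq V$,
$$\sigma_\theta(U\cup A)\le \frac{|U|}{k}\,\mathbb E_T\,\sigma_\theta(T\cup A).\tag{1}$$
Indeed, for fixed $L$, each node reachable from $U\cup A$ is reachable from $T\cup A$ with probability at least $k/|U|$.

**Problem (RIM [1]).** Given $G$, $k$ and $\Theta=\times_{e\in E}[l_e,r_e]\subseteq[0,1]^E$, find a $k$-set $S$ maximizing
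$$g(\Theta,S)=\min_{\theta\in\Theta}\frac{\sigma_\theta(S)}{\mathrm{OPT}_\theta}.$$

We write $\theta^-=(l_e)$ and $\theta^+=(r_e)$, and use $\sigma^\pm$ and $\mathrm{OPT}^\pm$ for the corresponding spreads and optima.

For a monotone submodular $f$ with $f(\emptyset)=0$, the procedure $\mathsf{Greedy}(f,k)$ adds a node of largest marginal value $k$ times. Its output has value at least $(1-1/\mathrm e)\max_{|T|=k}f(T)$ [17]. As in [1], we assume value oracles. Every function we optimize is the mean of an efficiently sampled coverage function with values in $[0,n]$, so the usual Monte Carlo implementation applies.

We measure intervals after the classical variance-stabilizing transformation $\varphi(p)=2\arcsin\sqrt p$. Put
$$h_e=(\varphi(r_e)-\varphi(l_e))^2 .$$
For $z>0$, we say that $\Theta$ has **width at most $z$** if
$$\sum_{e\in E}h_e\le kz^2 .$$
The sum is the squared Fisher–Rao distance between $\theta^-$ and $\theta^+$ within the family of product distributions. Two useful estimates are
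$$h_e\le\frac{(r_e-l_e)^2}{\min_{p\in[l_e,r_e]}p(1-p)},\qquad h_e\le\pi^2(r_e-l_e).\tag{2}$$
The first applies when the denominator is positive, and follows from $\varphi'(p)=(p(1-p))^{-1/2}$. The second follows from $\sin^2a-\sin^2b\ge\sin^2(a-b)\ge4(a-b)^2/\pi^2$ for $0\le b\le a\le\pi/2$.

## 3 Algorithm and Analysis for RIM

### 3.1 Lower-Upper Greedy with a Stronger Guarantee

Draw independent uniform numbers $x_e\in[0,1]$, and let $L_\theta$ consist of the edges with $x_e\le p_e$. Write $L^\pm=L_{\theta^\pm}$, so that $L^-\subseteq L_\theta\subseteq L^+$ for all $\theta\in\Theta$. For a seed set $S$, let $C=R_{L^-}(S)$ and define
$$N_S(T)=\big(R_{L^+}(T)\cap C\big)\cup R_{L^+-C}(T\setminus C),\qquad u_S(T)=\mathbb E|N_S(T)|.$$
Here $L^+-C$ is $L^+$ with the nodes of $C$ deleted. Thus a competitor $T$ receives credit for a node outside $C$ only if it reaches that node without passing through $C$.

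Since $N_S(T)=\bigcup_{v\in T}N_S(\{v\})$, the function $u_S$ is monotone and submodular. Moreover,
$$u_S(T)\le\sigma^+(T),\qquad u_S(S)=\sigma^-(S).\tag{3}$$

**Algorithm 1.** Input: $G$, $k$, $\Theta$.

1. Compute $S^-=\mathsf{Greedy}(\sigma^-,k)$ and $S^+=\mathsf{Greedy}(\sigma^+,k)$.
2. Let $S^{\mathsf{LU}}$ be whichever of $S^-,S^+$ has the larger value of $\sigma^-$.
3. Compute $T^g=\mathsf{Greedy}(u_{S^{\mathsf{LU}}},k)$.
4. Return $S^{\mathsf{LU}}$ and
$$\beta(\Theta)=\frac{\sigma^-(S^{\mathsf{LU}})}{\min\{u_{S^{\mathsf{LU}}}(T^g),\ \sigma^+(S^+)\}}.$$

Steps 1 and 2 are LUGreedy [1], whose gap ratio is $\alpha(\Theta)=\sigma^-(S^{\mathsf{LU}})/\sigma^+(S^+)$. To state our result, define
$$\Phi_k(z)=\min\Big\{(1+z)\exp\Big(z\sqrt{2+2\ln(1+\min\{k,1/z\})}\Big),\ \ \mathrm e\,(1+z^2)\Big\}.$$

**Theorem 1 (main theorem).** *For every graph $G$, budget $k$ and parameter space $\Theta$ of width at most $z$,*
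$$g(\Theta,S^{\mathsf{LU}})\ \ge\ \Big(1-\frac1{\mathrm e}\Big)\max\Big\{\beta(\Theta),\ \frac1{\Phi_k(z)}\Big\},\qquad\text{and}\qquad\beta(\Theta)\ge\alpha(\Theta).$$
*If every $l_e$ is $0$ or $1$, then also $g(\Theta,S^{\mathsf{LU}})\le2\beta(\Theta)$.*

The two terms come from the following lemmas, which are proved in Appendix B.

**Lemma 2.** *Let $|S|=k$ and $u^*=\max_{|T|=k}u_S(T)$. Then $g(\Theta,S)\ge\sigma^-(S)/u^*$. If every $l_e$ is $0$ or $1$, then $g(\Theta,S)\le2\sigma^-(S)/u^*$.*

**Lemma 3 (stability of the optimum).** *If $\Theta$ has width at most $z$, then $\mathrm{OPT}^+\le\Phi_k(z)\,\mathrm{OPT}^-$.*

*Proof of Theorem 1.* Let $S=S^{\mathsf{LU}}$. The inequality $\beta\ge\alpha$ is immediate from the definitions. By the greedy guarantee and (3),
$$(1-1/\mathrm e)u^*\le\min\{u_S(T^g),\sigma^+(S^+)\}\le u^*.$$
Lemma 2 now gives both claims relating $g$ to $\beta$. Finally, for every $\theta\in\Theta$, monotonicity and Lemma 3 give
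$$\frac{\sigma_\theta(S)}{\mathrm{OPT}_\theta}\ge\frac{\sigma^-(S^-)}{\mathrm{OPT}^+}\ge\Big(1-\frac1{\mathrm e}\Big)\frac{\mathrm{OPT}^-}{\mathrm{OPT}^+}\ge\frac{1-1/\mathrm e}{\Phi_k(z)}.\qquad\square$$

**Example 1.** Let $G$ be a star with edges directed away from the center. Let $k=1$, and give each edge the interval $[1/(n-1),1]$. The algorithm selects the center, and $\alpha=2/n$. The function $u_S$ has value $2$ at the center and $1$ at each leaf. Hence $\beta=1$, which is the true robust ratio.

For small losses we use the following form of the second term. If $0<\epsilon<1$ and $\Lambda\ge1+\ln(1+\min\{k,1/\epsilon\})$, then
$$z=\frac{\epsilon}{4\sqrt\Lambda}\quad\Longrightarrow\quad\frac1{\Phi_k(z)}\ge1-\epsilon.\tag{4}$$
To check this, note that $\Lambda\ge1+\ln2$ implies $\ln(4\sqrt\Lambda)\le\Lambda$. Therefore $1+\ln(1+\min\{k,1/z\})\le2\Lambda$, and $\ln\Phi_k(z)\le z(1+2\sqrt\Lambda)\le\epsilon$.

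Since width is measured per seed, a larger budget compensates for wider intervals.

**Corollary 4.** *Let $0<\epsilon<1$ and*
$$k'=\max\Big\{k,\ \Big\lceil16\epsilon^{-2}\big(1+\ln(1+1/\epsilon)\big)\sum_eh_e\Big\rceil\Big\}.$$
*With budget $\min\{n,k'\}$, LUGreedy returns a set $S$ such that $\sigma_\theta(S)\ge(1-1/\mathrm e)(1-\epsilon)\mathrm{OPT}_\theta$ for all $\theta\in\Theta$.*

*Proof.* The case $k'\ge n$ is trivial. Otherwise apply Theorem 1 and (4) with budget $k'$. The optimum with $k'$ seeds is at least the optimum with $k$ seeds. $\square$

For fixed $\epsilon$, (2) gives $k'=O(k+\sum_e(r_e-l_e))$. In comparison, applying [3] to the extreme points of $\Theta$ gives a bound of $O(km)$ seeds and requires exponentially many scenarios.

### 3.2 Discussion on the Robust Ratio

The factor $1-1/\mathrm e$ cannot be improved in polynomial time unless P = NP, even without uncertainty [18]. We next show that the loss due to uncertainty has the right order, regardless of running time.

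Let $\rho(k,z)$ be the infimum of $\max_{|S|=k}g(\Theta,S)$ over all graphs and all $\Theta$ of width at most $z$. Put
$$\psi_k(z)=z\sqrt{\ln(2+\min\{k,1/z\})}+z^2 .$$

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that for all $k\ge1$ and $z>0$,*
$$1+c_1\psi_k(z)\ \le\ \frac1{\rho(k,z)}\ \le\ \Phi_k(z)\ \le\ 1+c_2\psi_k(z).$$

For large $z$, the worst-case robust ratio is therefore of order $z^{-2}$, and a directed cycle attains this order. For small $z$ and $k\ge1/z$, the loss is of order $z\sqrt{\log(1/z)}$. The logarithm is forced by binary trees in which every level contributes equally to the width and to the loss.

## 4 Sampling for Improving RIM

Now let the true vector $\theta$ be unknown. Sampling an edge $e$ returns an independent Bernoulli$(p_e)$ outcome. Following [1], the goal is to output a product of intervals $\Theta$ and a $k$-set $S$ such that $\theta\in\Theta$ with high probability and $g(\Theta,S)$ is large.

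### 4.1 Uniform Sampling

Theorem 1 suggests choosing intervals of equal length after the transformation $\varphi$.

**Algorithm 2.** Input: $G$, $k$, and $\epsilon,\gamma\in(0,1)$.

1. Set
$$\Lambda=1+\ln(1+\min\{k,1/\epsilon\}),\qquad t=\Big\lceil\frac{256\,\Lambda\,m\ln(2m/\gamma)}{k\epsilon^2}\Big\rceil,\qquad\omega=2\sqrt{\frac{\ln(2m/\gamma)}t}.$$
2. Sample every edge $t$ times, and let $\hat p_e$ be its empirical mean.
3. Let $[l_e,r_e]=\{p\in[0,1]:|\varphi(p)-\varphi(\hat p_e)|\le\omega\}$.
4. Return $\Theta=\times_e[l_e,r_e]$ and the set $S^{\mathsf{LU}}$ for $\Theta$.

**Theorem 6.** *For every true vector $\theta$, the output of Algorithm 2 satisfies $\Pr[\theta\in\Theta]\ge1-\gamma$. It always satisfies*
$$g(\Theta,S^{\mathsf{LU}})\ge(1-1/\mathrm e)(1-\epsilon).$$

Apart from rounding, this saves a factor of order $mn^2/(k\Lambda)$ over the additive setting of [1, Theorem 6]. It saves a factor of order $kn^2/(mp'\Lambda)$ over the multiplicative setting, and it needs no lower bound $p'$ on the probabilities.

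### 4.2 Non-uniform and Adaptive Sampling

Chen et al. found that adaptive sampling can outperform uniform sampling on real networks. In the worst case, for a fixed target ratio, it saves only a constant factor.

**Theorem 7.** *Fix $\kappa\in(0,1)$ and let $a=4\lceil9/\kappa\rceil$. There are $c,n_0>0$, depending only on $\kappa$, with the following property. Let $k\ge1$, $b\ge2$ and $1\le d\le4kb$ be integers with $(a+4)kb\ge n_0$, and let $0<\gamma\le1/4$. Then there is a graph with $n=(a+4)kb$ nodes and $m=n+akbd$ edges on which the following holds.*

*Suppose a randomized adaptive algorithm takes at most $N$ samples in total and, for every true $\theta$, outputs $(\Theta,S)$ with $|S|=k$ and*
$$\Pr[\theta\in\Theta\text{ and }g(\Theta,S)\ge\kappa]\ge1-\gamma .$$
*Then $N\ge c\,m^2\ln(m/\gamma)/k$.*

As $d$ varies, $m$ ranges from order $n$ to order $n^2$. For fixed $\epsilon$, the total number $mt$ of samples in Theorem 6 is therefore optimal throughout this range of densities.

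## 5 Conclusion

We have strengthened the solution-dependent guarantee for RIM and determined, up to constants, the worst-case loss caused by intervals of a given width. This also determines the worst-case sampling cost of any fixed robust ratio below $1-1/\mathrm e$.

Our results are theoretical, and the size of the improvement from $\alpha$ to $\beta$ on real networks remains to be measured. Theorem 5 concerns deterministic seed sets, and we leave open the exact analogue for distributions over seed sets. It would also be useful to characterize the individual networks on which adaptive sampling helps.

## Appendix A. Proof of Theorem 5

By Lemma 3, an optimal set for $\theta^-$ has robust ratio at least $1/\Phi_k(z)$. Thus $1/\rho\le\Phi_k(z)$.

If $z\ge1$, then $\Phi_k(z)\le2\mathrm e z^2$. If $z<1$, then
$$\ln\Phi_k(z)\le z+z\sqrt{2+2\ln(1+\min\{k,1/z\})}.$$
The right side is at most $3$ and is $O(\psi_k(z))$. Hence $\Phi_k(z)\le1+c_2\psi_k(z)$ in both cases. We prove the lower bound on $1/\rho$ with three constructions.

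**Case 1: $z\le5$ and $\min\{k,1/z\}<8$.** Take $2k$ disjoint edges, each with interval $[1/2,1/2+\delta]$, where $\delta=\min\{z,1\}/4$. By (2), $\sum_eh_e\le2k\cdot16\delta^2/3\le kz^2$.

Given $S$, use the lower endpoint on edges whose tail is in $S$ and the upper endpoint elsewhere. Then $\sigma_\theta(S)\le3k/2$ and $\mathrm{OPT}_\theta\ge k(3/2+\delta)$. Hence $1/\rho\ge1+\min\{z,1\}/6$. This suffices because $\psi_k(z)\le35\min\{z,1\}$ in this case.

**Case 2: $z>5$.** Take a directed cycle on $n=\lfloor kz^2/\pi^2\rfloor\ge2k$ nodes, with interval $[0,1]$ on every edge. Its width is at most $z$.

Given $S$, put probability $0$ on the edges whose tail is in $S$ and $1$ elsewhere. Then $S$ reaches $k$ nodes, while the $k$ successors of its nodes reach all $n$. Thus
$$1/\rho-1\ge n/k-1\ge n/(2k)\ge z^2/(4\pi^2).$$
This suffices because $\psi_k(z)\le2z^2$.

**Case 3: $\min\{k,1/z\}\ge8$.** Set
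$$d=\lfloor\log_2\min\{k,1/z\}\rfloor\ge3,\qquad a=\lceil k/2^d\rceil,\qquad K=a2^d,\qquad\delta=\frac z{8\sqrt d}.$$
Then $k\le K\le2k$ and $2a\le k/2$. For $1\le j\le d$ let $q_j=2^{j-d-3}$. Since $z\le2^{-d}$, we have $\delta\le q_j\le1/8$.

Take two groups of $a$ complete binary trees of depth $d$, directed away from their roots. An edge entering depth $j$ has interval $[1-q_j-\delta,\,1-q_j]$. Each leaf has an edge of known probability $1/2$ to its own new node, called a *hub*. Each root and each hub also has $B$ private out-neighbors, joined by edges of known probability $1$. By (2),
$$\sum_eh_e\le\sum_{j=1}^d2a\,2^j\,\frac{2\delta^2}{q_j}=32Kd\delta^2\le kz^2 .$$

Replacing a private neighbor by its owner cannot decrease a seed set's spread. We may therefore restrict attention to $k$-sets of tree nodes and hubs. For such a set, let $f_\theta(S)$ be the expected number of roots and hubs reached. Then
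$$Bf_\theta(S)\le\sigma_\theta(S)\le Bf_\theta(S)+n_1,$$
where $n_1$ does not depend on $B$. We will let $B\to\infty$, so it suffices to compare values of $f$.

For $i=1,2$, let $\theta_i$ use the lower endpoints in group $i$ and the upper endpoints in the other group. Put $\bar f=(f_{\theta_1}+f_{\theta_2})/2$. Let $P^\pm$ be the probability that a root reaches a given leaf of its tree under $\theta^\pm$.

Under any $\theta\in\Theta$, a root misses a given descendant at depth $j$ with probability at most $\sum_{i\le j}2q_i\le2^{j-d-1}$. In particular $P^-\ge1/2$. Also $P^+/P^-\ge(1+\delta)^d$, so
$$P^+-P^-\ge d\delta/2 .$$

Let $Q$ be the set of all $2a$ roots. The marginal $\bar f$-value of a hub with respect to $Q$ is
$$\mu=1-(P^++P^-)/4\in[1/2,1].$$
The marginal value of a tree node at depth $j\ge1$ is at most $2^{j-d-1}\cdot2^{d-j}/2=1/4\le\mu$.

Suppose a $k$-set $S$ omits $y$ roots. Adding an omitted root increases $\bar f$ by at least one, because roots have no incoming edges. By submodularity,
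$$\bar f(S)\le\bar f(S\cup Q)-y\le\bar f(Q)+\mu(k-2a+y)-y\le\bar f(Q)+\mu(k-2a).$$

Let $T_i$ consist of $Q$ and $k-2a$ hubs of group $i$. Under $\theta_i$, each of these hubs adds $1-P^-/2\ge\mu+d\delta/8$, and these gains are additive. By symmetry, $f_{\theta_i}(Q)=\bar f(Q)$, and $f^*=f_{\theta_i}(T_i)$ is the same for both values of $i$. Therefore
$$f^*-\bar f(S)\ge\frac{kd\delta}{16},\qquad f^*\le2K+2a\le\frac{9k}2 .$$
For at least one $i$, it follows that $f_{\theta_i}(S)\le\bar f(S)\le(1-d\delta/72)f^*$. Letting $B\to\infty$ gives $\rho\le1-z\sqrt d/576$. Since $\psi_k(z)=O(z\sqrt d)$ in this case, the proof is complete. $\square$

## Appendix B. Proof of Lemmas

### Proof of Lemma 2

Fix $\theta\in\Theta$ and a $k$-set $T$, and use the coupling from Section 3.1. Note that $C\subseteq R_{L_\theta}(S)$.

Let $w\in R_{L_\theta}(T)$. If $w\in C$, then $w\in N_S(T)$. If $w\notin R_{L_\theta}(S)$, then every path from $T$ to $w$ in $L_\theta$ avoids $C$, so again $w\in N_S(T)$. Hence
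$$R_{L_\theta}(T)\subseteq N_S(T)\cup\big(R_{L_\theta}(S)\setminus C\big).$$
Taking expectations gives $\sigma_\theta(T)\le u^*+\sigma_\theta(S)-\sigma^-(S)$. By (3), $u^*\ge\sigma^-(S)$. Therefore
$$\frac{\sigma_\theta(T)}{\sigma_\theta(S)}\le1+\frac{u^*-\sigma^-(S)}{\sigma_\theta(S)}\le\frac{u^*}{\sigma^-(S)},$$
which proves the first claim.

If all $l_e\in\{0,1\}$, then $C$ is almost surely a fixed set. Let $\theta$ use $l_e$ on edges with tail in $C$ and $r_e$ elsewhere. Then $\sigma_\theta(S)=|C|=\sigma^-(S)$. For every $k$-set $T$,
$$u_S(T)\le|C|+\mathbb E|R_{L^+-C}(T\setminus C)|\le\sigma_\theta(S)+\sigma_\theta(T)\le2\,\mathrm{OPT}_\theta .$$
Thus $g(\Theta,S)\le\sigma^-(S)/\mathrm{OPT}_\theta\le2\sigma^-(S)/u^*$. $\square$

### Proof of Lemma 3

We add a random set of auxiliary seeds and move continuously from $\theta^-$ to $\theta^+$. We then bound the logarithmic derivative of the optimum along the way.

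**Step 1: the path and the auxiliary seeds.** For $s\in[0,1]$, define $\theta(s)$ by
$$\varphi(p_e(s))=\varphi(l_e)+s\sqrt{h_e}.$$
Each $p_e(s)$ is smooth, and
$$p_e'(s)=\sqrt{h_e\,p_e(s)(1-p_e(s))}.\tag{5}$$

Let $h_v$ be the sum of $h_e$ over the edges entering $v$, so that $\sum_vh_v\le kz^2$. Fix $\lambda>0$. Let $A$ contain each node $v$ with probability
$$a_v=\frac{\lambda h_v}{1+\lambda h_v},$$
independently of the other nodes and of the live edges. Then $\mathbb E|A|\le\lambda kz^2$. Define
$$M_s(S)=\mathbb E_A\,\sigma_{\theta(s)}(S\cup A),\qquad F(s)=\max_{|S|=k}M_s(S).$$
By (1), $\sigma^-(S\cup A)\le(1+|A|/k)\mathrm{OPT}^-$ for every $k$-set $S$. Hence
$$\mathrm{OPT}^+\le F(1),\qquad F(0)\le(1+\lambda z^2)\,\mathrm{OPT}^- .\tag{6}$$

For Steps 2 to 4, fix $s\in(0,1)$ and a set $S$ attaining $F(s)$. Write $M=M_s(S)$, and let $M'$ be the derivative of $M_s(S)$ in $s$ with $S$ held fixed. For $v\notin S$, apply (1) with $U=S\cup\{v\}$ and average over $A$. The optimality of $S$ gives
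$$M_s(S\cup\{v\})-M\le M/k.\tag{7}$$
This holds trivially for $v\in S$ as well.

**Step 2: a stopped reverse search.** For a target $w\in V$, let $I$ be the indicator of $w\in R_L(S\cup A)$. We suppress the dependence on $w$, so $\sum_w\mathbb EI=M$.

The following search determines $I$. Start with a queue containing $w$. Repeatedly remove the first node $v$ from the queue and do the following.

- If $v\in S$, stop with $I=1$.
- Otherwise query whether $v\in A$. If it is, stop with $I=1$.
- Otherwise *expand* $v$: query all its incoming edges one at a time, and append every tail of a live edge that has never been in the queue.

If no node remains to be removed, stop with $I=0$. No variable is queried twice.

Let $W$ be the sum of $h_v$ over the expanded nodes. Let $B_v$ be the event that the search queries whether $v\in A$. This event is independent of the answer to that query. Since $h_v(1-a_v)=a_v/\lambda$,
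$$\mathbb EW=\sum_vh_v(1-a_v)\Pr[B_v]=\frac1\lambda\sum_va_v\Pr[B_v].$$
The last sum is the probability that the search stops on a positive membership query, which is at most $\mathbb EI$. Thus
$$W\le kz^2,\qquad\sum_w\mathbb EW\le M/\lambda.\tag{8}$$

When $I=0$, the expanded nodes are exactly the nodes that reach $w$ in $L$. Using (7), we get
$$\begin{aligned}\sum_w\mathbb E[W(1-I)]&=\sum_vh_v\sum_w\Pr\big[w\in R_L(\{v\})\setminus R_L(S\cup A)\big]\\&=\sum_vh_v\big(M_s(S\cup\{v\})-M\big)\ \le\ z^2M.\end{aligned}\tag{9}$$

**Step 3: a formula for the derivative.** Pad the search with empty queries so that it makes exactly $n+m$ queries. Let $\mathcal F_i$ be the history of the first $i$ queries. Put
$$Y_i=\mathbb E[I\mid\mathcal F_i],\qquad D_i=Y_i-Y_{i-1}.$$
The martingale $(Y_i)$ ends at $I$.

If $h_e>0$, then $p_e=p_e(s)$ lies in $(0,1)$. For such an edge, let $X_e$ indicate that it is live, and put
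$$\xi_e=\sqrt{h_e}\,\frac{X_e-p_e}{\sqrt{p_e(1-p_e)}}.$$
Put $\xi_e=0$ if $h_e=0$. Differentiating the product measure and using (5) gives
$$\frac{d}{ds}\mathbb EI=\sum_e\mathbb E[I\xi_e].$$

If query $i$ concerns an edge $e$, set $\zeta_i=\xi_e$ and $\eta_i=h_e$. Otherwise set $\zeta_i=\eta_i=0$. Then $\eta_i$ is $\mathcal F_{i-1}$-measurable, and
$$\mathbb E[\zeta_i\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[\zeta_i^2\mid\mathcal F_{i-1}]=\eta_i,\qquad\sum_i\eta_i=W .$$
Given the complete history, $I$ is determined and each unqueried edge retains its original distribution. Unqueried edges therefore contribute zero to the derivative, and
$$\frac d{ds}\mathbb EI=\sum_i\mathbb E[I\zeta_i]=\sum_i\mathbb E[Y_i\zeta_i]=\sum_i\mathbb E[D_i\zeta_i].$$
Sum over $w$. For any positive $\mathcal F_{i-1}$-measurable weights $c_i$, the Cauchy–Schwarz inequality gives
$$(M')^2\le\Big(\sum_w\mathbb E\sum_ic_iD_i^2\Big)\Big(\sum_w\mathbb E\sum_i\frac{\eta_i}{c_i}\Big).\tag{10}$$

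**Step 4: two choices of weights.** First take $c_i=1$. Since $\mathbb E\sum_iD_i^2=\operatorname{Var}I\le\mathbb EI$, (8) and (10) give
$$M'\le M/\sqrt\lambda .\tag{11}$$

Next take $c_i=z^2+\sum_{j\le i}\eta_j$, with $c_0=z^2$. Orthogonality of martingale increments gives
$$\mathbb E\Big[\sum_{i\ge j}D_i^2\,\Big|\,\mathcal F_{j-1}\Big]=Y_{j-1}(1-Y_{j-1})\le\mathbb E[1-I\mid\mathcal F_{j-1}].$$
As $\eta_j$ is $\mathcal F_{j-1}$-measurable,
$$\mathbb E\sum_ic_iD_i^2=z^2\operatorname{Var}I+\sum_j\mathbb E\Big[\eta_j\sum_{i\ge j}D_i^2\Big]\le z^2\,\mathbb EI+\mathbb E[W(1-I)].$$
By (9), the first factor in (10) is at most $2z^2M$.

For the second factor, $\eta_i/c_i=1-c_{i-1}/c_i\le\ln(c_i/c_{i-1})$. Hence
$$\sum_i\frac{\eta_i}{c_i}\le\ln(1+W/z^2).$$
We split the expectation according to the value of $I$. By (9) and $\ln(1+x)\le x$,
$$\sum_w\mathbb E\big[(1-I)\ln(1+W/z^2)\big]\le M .$$
For the other part, $M^{-1}\sum_w\mathbb E[I\,\cdot\,]$ is expectation under a probability measure. Jensen's inequality and (8) give
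$$\sum_w\mathbb E\big[I\ln(1+W/z^2)\big]\le M\ln\Big(1+\frac{\sum_w\mathbb E[IW]}{z^2M}\Big)\le M\ln\Big(1+\min\Big\{k,\frac1{\lambda z^2}\Big\}\Big).$$
Substituting these bounds into (10) yields
$$M'\le Mz\sqrt{2+2\ln\big(1+\min\{k,1/(\lambda z^2)\}\big)}.\tag{12}$$

**Step 5: integration.** The function $F$ is a maximum of finitely many smooth positive functions, so $\ln F$ is absolutely continuous on $[0,1]$. Suppose $F$ is differentiable at $s\in(0,1)$ and $S$ attains $F(s)$. The nonnegative function $r\mapsto F(r)-M_r(S)$ vanishes at $s$, so $F'(s)=M'$. Thus (11) and (12) bound $(\ln F)'$ almost everywhere.

Take $\lambda=1$ and integrate (11). By (6),
$$\mathrm{OPT}^+\le\mathrm e\,(1+z^2)\,\mathrm{OPT}^- .$$
Take instead $\lambda=1/z$ and integrate (12). By (6),
$$\mathrm{OPT}^+\le(1+z)\exp\Big(z\sqrt{2+2\ln(1+\min\{k,1/z\})}\Big)\mathrm{OPT}^- .$$
These are the two terms in $\Phi_k(z)$. $\square$

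## Appendix C. Proof of Theorem 6

Every interval has $h_e\le4\omega^2$. Thus
$$\sum_eh_e\le\frac{16m\ln(2m/\gamma)}t\le\frac{k\epsilon^2}{16\Lambda}.$$
Theorem 1 and (4) give the bound on the robust ratio.

It remains to check that $\theta\in\Theta$ with probability at least $1-\gamma$. Fix an edge with true probability $p$. If $p\in\{0,1\}$, then $\hat p=p$, so assume $0<p<1$.

The event $\varphi(\hat p)>\varphi(p)+\omega$ is empty unless $\varphi(q)=\varphi(p)+\omega$ for some $q\in(p,1)$. In that case, Hoeffding's inequality [19, Theorem 1] states that $\Pr[\hat p\ge q]\le\exp(-t\,\mathrm{KL}(q\|p))$, where
$$\mathrm{KL}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
By Jensen's inequality,
$$\mathrm{KL}(q\|p)\ge-2\ln\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)=-2\ln\cos\frac\omega2\ge\frac{\omega^2}4 .$$
The event therefore has probability at most $\exp(-t\omega^2/4)=\gamma/(2m)$. The lower tail follows by symmetry, since $\varphi(1-p)=\pi-\varphi(p)$. A union bound over both tails and all edges completes the proof. $\square$

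## Appendix D. Proof of Theorem 7

**The instance.** Take $4k$ *source blocks* and $ak$ *target blocks*, each a directed cycle on $b$ nodes. Divide the target nodes into $a/4$ groups of size $4kb$. Join the $4kb$ source nodes to each group by a $d$-regular bipartite graph, directed toward the targets.

There are $m'=akbd$ such *cross edges*. Each source block emits $m'/(4k)$ of them, and each target block receives $bd$. Since $n\le2m'$, we have $m\le3m'$. Take $n_0=2(128a)^2$, so that $m'\ge(128a)^2$.

Put $\delta=1/(bd)=ak/m'\le1/2$, and draw the true vector $\theta$ at random as follows. Cycle edges have probability $1$. Independently for each cross edge, $p_e=\delta$ with probability $1/(4a)$, and $p_e=0$ otherwise. Let $X$ be the number of cross edges with $p_e=\delta$. By Markov's inequality, $\Pr[X>m'/a]\le1/4$.

Call a cross edge *narrow* if its output interval has $r_e<\delta$. Let $\mathcal E$ be the event that more than $m'/4$ cross edges are narrow.

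**Step 1: the algorithm must output many narrow intervals.** Suppose that $\theta\in\Theta$, that $X\le m'/a$, and that $\mathcal E$ fails. We show that $g(\Theta,S)<\kappa$.

The source blocks that meet $S$ emit at most $m'/4$ cross edges. The other source blocks therefore emit at least $m'/2$ cross edges that are not narrow. There are between $3k$ and $4k$ such blocks, so some $k$ of them emit at least $m'/8$ non-narrow cross edges. Let $T$ contain one node from each of these $k$ blocks.

Obtain $\theta'$ from $\theta$ by setting the non-narrow cross edges of these blocks to $\delta$. For each such edge, $l_e\le p_e\le\delta\le r_e$, so $\theta'\in\Theta$.

A target block that receives $y\le bd$ of these edges is reached from $T$ with probability at least $1-(1-\delta)^y\ge\delta y/2$. The edges leaving blocks that meet $S$ are unchanged. Hence
$$\sigma_{\theta'}(T)\ge\frac{b\delta m'}{16}=\frac{abk}{16},\qquad\sigma_{\theta'}(S)\le b(k+\delta X)\le2bk .$$
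Thus $g(\Theta,S)\le32/a<\kappa$, as claimed. The algorithm's guarantee now implies
$$\Pr[\mathcal E]\ge1-\gamma-1/4\ge1/2 .$$

**Step 2: narrow intervals require samples.** Condition on the algorithm's random choices and on all its observations. This transcript determines $\Theta$, the event $\mathcal E$, and the number $t_e$ of samples of each edge. Its likelihood is a product of one factor per edge, so the $p_e$ remain independent under the conditioning.

If a cross edge has shown a success, then $p_e=\delta$ with conditional probability one. Otherwise, Bayes' rule gives
$$\Pr[p_e=\delta\mid\text{transcript}]\ge\frac{(1-\delta)^{t_e}}{4a}\ge\frac{\exp(-2\delta t_e)}{4a}.$$

Let $\tau=8N/m'$. At most $m'/8$ edges have $t_e>\tau$. On $\mathcal E$, at least $m'/8$ narrow edges therefore have $t_e\le\tau$. For $\theta$ to lie in $\Theta$, all these edges must have $p_e=0$. Consequently, on $\mathcal E$,
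$$\Pr[\theta\in\Theta\mid\text{transcript}]\le\mathrm e^{-x},\qquad\text{where }x=\frac{m'\exp(-2\delta\tau)}{32a}.$$
It follows that $\gamma\ge(1-\mathrm e^{-x})/2$, so $x\le-\ln(1-2\gamma)\le4\gamma$. Rearranging and using $m'\ge(128a)^2$,
$$\frac{16akN}{(m')^2}=2\delta\tau\ge\ln\frac{m'}{128a\gamma}\ge\frac12\ln\frac{m'}\gamma .$$
Hence $N\ge(m')^2\ln(m'/\gamma)/(32ak)$. Since $m'\ge m/3$, the theorem follows. $\square$
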